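# Dynamic couplings for robust output agreement of incrementally passive systems: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bürger and De Persis proved that dynamic couplings bring incrementally passive systems to output agreement if the regulator equations are solvable, the exosystem is nonexpansive, and an incrementally passive internal model is available. We determine exactly when suitable couplings exist. The exosystem evolves on a compact set, and the steady-state input is a given continuous function of its state. The same couplings must serve all incrementally passive, possibly time-varying, nodes with this steady-state input. They may be time-varying and infinite-dimensional, but their dynamics must be bounded and uniformly continuous on bounded sets of states and inputs. Such couplings exist if and only if the steady-state signals form a countable union of families whose time-ordered fat-shattering dimension is finite at every scale. Every nonexpansive exosystem satisfies this condition, so that within this class of couplings the internal model hypothesis can be deleted. For nonexpansive exosystems we also give an explicit design when the steady-state map is Hölder continuous, and we show that finite-dimensional locally Lipschitz couplings exist only if the persistent steady-state signals are trigonometric polynomials.

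## 1 Introduction

Systems with different dynamics and different disturbances can in general agree on their outputs only if the couplings between them supply a persistent input. Building on Pavlov and Marconi [2], Bürger and De Persis [1] showed how controllers on the edges of a network can do this. Their Theorem 1 has four hypotheses: the nodes are incrementally passive, the regulator equations have a bounded solution, the exosystem is nonexpansive, and the steady-state flows are generated by incrementally passive controllers (their Assumption 3).

The last hypothesis concerns the very object to be designed. It is verified in [1] for flows that are linear in the exogenous state and, in a variant, for constant disturbances. The later passivity-based designs [3, 4, 5] also use linear internal models, and [5, Remark 6] leaves the nonlinear case to future work. Nonlinear regulation theory offers richer internal models [6, 7], but under minimum-phase hypotheses. We keep the main feature of [1], that the controllers use nothing about the nodes except passivity and the steady-state input. We call this *robust* output agreement and ask when it is possible.

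We obtain three results, for the class of admissible controllers defined in Section 2. This class allows time dependence and Banach state spaces, and excludes relays and gains that grow without bound in time.

1. For an arbitrary exosystem on a compact set, Theorem 1 gives a necessary and sufficient condition on the steady-state signals. The condition always holds for the exosystems of [1], and also for others, such as the Van der Pol oscillator. For minimal exosystems it is almost periodicity.
2. For the exosystems of [1] and Hölder continuous steady-state maps, Theorem 2 gives explicit controllers, made of countably many integrators with odd-power outputs.
3. Infinite dimension cannot be avoided. For the exosystems of [1], Proposition 2 bounds the order of locally Lipschitz controllers from below. It implies that such controllers meet the hypotheses of [1, Theorem 1] only if the persistent steady-state inputs have finitely many harmonics.

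The negative statements concern controllers that serve a whole class of networks. They do not exclude a controller tailored to one network.

Section 2 sets up the problem and derives necessary conditions. Section 3 proves the main theorem, and Section 4 contains the explicit design. Earlier work is discussed in Section 5, and Section 6 treats three case studies. Two proofs are deferred to the appendix.

**Notation.** The graph $\mathcal G$ is connected and undirected, with $n\ge2$ nodes and incidence matrix $B$. We write $\mathbf B=B\otimes I_p$, and $\mathbf B^\dagger$ for its pseudo-inverse. Signals are continuous functions on $[0,\infty)$, with supremum norm $\|\cdot\|_\infty$. A map of $(t,\zeta)$ is *uniform* if it is bounded and uniformly continuous on $[0,\infty)\times Z$ for every bounded set $Z$. In finite dimension, every continuous time-invariant map is uniform.

## 2 Problem formulation and necessary conditions

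The exosystem $\dot w=s(w)$ is locally Lipschitz and evolves on a nonempty, compact, forward invariant set $\mathcal W\subset\mathbb R^q$. Its solution from $a\in\mathcal W$ is $\varphi_t(a)$. The nodes are finite-dimensional systems
$$\dot x_i=f_i(t,x_i,u_i,w),\qquad y_i=h_i(t,x_i,w),\qquad u_i,y_i\in\mathbb R^p,$$
with uniform maps $f_i,h_i$. A node is *incrementally passive* if there is a $C^1$ function $V_i(t,x_i,x_i')\ge0$ such that
$$\dot V_i\le (y_i-y_i')^T(u_i-u_i')$$
along any two solutions driven by the same $w$. We require $V_i$ to be regular, in the sense that $V_i\to\infty$ as $|x_i|\to\infty$, uniformly for $t\ge0$ and bounded $x_i'$.

Edge $k$ carries a controller
$$\dot\xi_k=F_k(t,\xi_k,v_k),\qquad \lambda_k=H_k(t,\xi_k,v_k),$$
and the interconnection is
$$v=-\mathbf B^Ty,\qquad u=\mathbf B\lambda .$$
A controller is *admissible* if its state space is a Banach space, $F_k$ and $H_k$ are uniform, and for each continuous input it has a local solution from every initial time and state. Since $F_k$ is uniform, a solution that cannot be continued is unbounded.

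**Definition 1.** Let $c=(c_1,\dots,c_n):\mathcal W\to\mathbb R^{np}$ be continuous with $\sum_ic_i=0$, and put $u^a(t)=c(\varphi_t(a))$. The class $\mathcal P(c)$ consists of all networks of incrementally passive nodes on $\mathcal G$ for which the regulator equations
$$\dot x^a=f(t,x^a,u^a,\varphi_t(a)),\qquad \mathbf B^Th(t,x^a,\varphi_t(a))=0$$
have a bounded solution on $[0,\infty)$ for every $a\in\mathcal W$.

That the steady-state input is a function of $w$ is also assumed in [1], as part of the internal model property.

**Definition 2 (Robust output agreement).** Admissible controllers *solve the robust problem* for $c$ if the following holds for every network in $\mathcal P(c)$. The closed loop has a solution from every initial condition with $w(0)\in\mathcal W$. Every maximal solution is defined on $[0,\infty)$, is bounded, and satisfies $\mathbf B^Ty(t)\to0$.

### 2.1 Necessary conditions

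The relevant quantity counts how often a family of signals can branch as time advances.

**Definition 3.** For a family $\mathcal F$ of real signals and $\varepsilon>0$, let
$$\mathcal F^\pm(t,\mu)=\{g\in\mathcal F:\ \pm(g(t)-\mu)>\varepsilon\}.$$
The *depth* $d_\varepsilon(\mathcal F,T)\in\{-1,0,1,\dots,\infty\}$ is defined recursively:

- $d_\varepsilon(\mathcal F,T)\ge0$ if and only if $\mathcal F\neq\emptyset$;
- $d_\varepsilon(\mathcal F,T)\ge N+1$ if and only if there are $t\ge T$ and $\mu\in\mathbb R$ with $d_\varepsilon(\mathcal F^\pm(t,\mu),t)\ge N$ for both signs.

The family is *shallow* if it is uniformly bounded, uniformly equicontinuous, and $d_\varepsilon(\mathcal F,0)<\infty$ for every $\varepsilon>0$. It is *$\sigma$-shallow* if it is a countable union of shallow families.

This is the sequential fat-shattering dimension [17], restricted to trees along whose branches time does not decrease. It is nondecreasing in $\mathcal F$ and nonincreasing in $T$.

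**Lemma 1.** *Let $\mathcal F$ be uniformly bounded and uniformly equicontinuous.*

1. *If $\mathcal F$ is totally bounded for $\|\cdot\|_\infty$, it is shallow.*
2. *For each $\varepsilon>0$ there is an integer $\kappa$ such that $d_\varepsilon(\mathcal A,T+1)\ge d_\varepsilon(\mathcal A,T)-\kappa$ for all $\mathcal A\subset\mathcal F$ and $T\ge0$.*

*Proof.* Unfolding $N$ levels of the definition gives a binary tree of times and $2^N$ signals, any two of which differ by more than $2\varepsilon$ at one of these times. This proves the first claim.

By the Arzelà–Ascoli theorem, applied to all translates, there is $\kappa$ such that no $2^\kappa$ signals of $\mathcal F$ are pairwise more than $2\varepsilon$ apart on an interval of length one. If $d_\varepsilon(\mathcal A,T)\ge N+\kappa$ with $N\ge0$, some time $t$ in the first $\kappa$ levels must therefore exceed $T+1$. The two subfamilies created there have depth at least $N$ from time $t$. ∎

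For a scalar entry $g$ of $c$ and $A\subset\mathcal W$, put
$$g^a(t)=g(\varphi_t(a)),\qquad \mathcal F_g(A)=\{g^a:a\in A\}.$$
These families are uniformly bounded and uniformly equicontinuous, because $\mathcal W$ is compact.

To test given controllers, fix their initial state and a node $i$. A *probe* is a signal $y(t)\in\mathbb R^p$ tending to zero, together with a maximal solution $\xi$ of the controllers when $y_i=y$ and all other outputs vanish. If $\xi$ escapes in finite time, we require $y$ to vanish from some earlier time on. Put
$$E_a(t)=\int_0^t y^T(u_i-u_i^a)\,d\tau .$$

**Lemma 2.** *Suppose that, for some probe and some $a$, the function $E_a$ is bounded below and $E_a$ or $\xi$ is unbounded. Then the controllers do not solve the robust problem.*

*Proof.* Let $x=\sqrt{1+2(E_a-\inf E_a)}$ and $b=y/x$. Then $b$ is continuous and tends to zero. Consider the network
$$\dot x_i=b(t)^T(u_i-c_i(w)),\quad y_i=b(t)x_i,\qquad\qquad \dot x_j=0,\quad y_j=0\quad(j\ne i),$$
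with scalar states. The storage functions $\frac12(x_j-x_j')^2$ and the regulator solution $x^a=0$ show that it belongs to $\mathcal P(c)$. Since $\dot x=b^T(u_i-u_i^a)$ and $bx=y$, the probe together with $x_i=x$ is a closed-loop solution for $w(0)=a$. It is unbounded. ∎

The coefficient $b$ is a continuous function of $e^{-t}\in[0,1]$. This network therefore becomes time-invariant if the mode $\dot w_0=-w_0$ is appended to the exosystem.

The probes below are built step by step. If the controller state escapes while $y=0$ is applied, we keep $y=0$ forever and Lemma 2 ends the proof. We do not mention this case again.

**Proposition 1.** *Suppose the robust problem is solvable. Let $g$ be an entry of $c$, and let $K\subset\mathcal W$ be nonempty and compact.*

1. *There is a nonempty relatively open $O\subset K$ such that $\mathcal F_g(O)$ is shallow.*
2. *The family $\mathcal F_g(\mathcal W)$ is $\sigma$-shallow.*
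3. *For each $\varepsilon>0$ there is a nonempty relatively open $O\subset K$ with $\|g^a-g^b\|_\infty\le2\varepsilon$ for all $a,b\in O$.*

*Proof.* Write $d_\varepsilon(A,T)$ for $d_\varepsilon(\mathcal F_g(A),T)$, and $A^\pm$ for the subsets of $A$ that correspond to a split $(t,\mu)$. They are relatively open in $A$.

*Claim 1.* Suppose it is false. We probe only the channel to which $g$ belongs, and write $y,u$ for the scalar signals in this channel. Stage $j=1,2,\dots$ starts at a time $T_j$ with a nonempty relatively open set $O_j\subset K$, where $T_1=0$ and $O_1=K$.

Choose $\varepsilon$ with $d_\varepsilon(O_j,0)=\infty$, and let $\kappa$ be as in Lemma 1. Then $d_\varepsilon(O_j,T_j)=\infty$. By admissibility there is $\delta\in(0,1/j]$ with the following property. Whenever $\|\xi(t)\|\le j$ and $|y|\le\delta$ on $[t,t+\delta]$, the solution continues over this interval, and both $u$ and every $g^a$ stay within $\varepsilon/4$ of their values at $t$.

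The stage has at most $\lceil4/(\varepsilon\delta^2)\rceil$ rounds. When $R$ rounds remain, we hold a pair $(A,T)$ with $d_\varepsilon(A,T)\ge R(\kappa+1)$. Initially this pair is $(O_j,T_j)$. In a round, choose $t\ge T$ and $\mu$ with
$$d_\varepsilon(A^\pm,t)\ge R(\kappa+1)-1,$$
and apply $y=0$ until time $t$. If $\|\xi(t)\|>j$, end the stage. Otherwise let $\sigma=1$ and replace $A$ by $A^-$ if $u(t)\ge\mu$; let $\sigma=-1$ and replace $A$ by $A^+$ if $u(t)<\mu$. Apply
$$y(\tau)=\sigma\delta\sin^2\big(\pi(\tau-t)/\delta\big),\qquad t\le\tau\le t+\delta,$$
followed by $y=0$, and put $T=t+1$. Lemma 1 gives the depth required for the next round.

For every $a$ in the new set $A$, we have $\sigma(u-g^a)\ge\varepsilon/2$ during the pulse. Thus $E_a$ increases monotonically, by at least $\varepsilon\delta^2/4$.

After the stage, choose a nonempty relatively open $O_{j+1}$ whose closure lies in the current set $A$, and wait one unit of time. By compactness, some $a$ belongs to all the sets $O_j$. For this $a$ the function $E_a$ is nondecreasing. Stage $j$ either raises it by at least one or contains a time with $\|\xi\|>j$. Since $|y|\le1/j$ in stage $j$, Lemma 2 gives a contradiction.

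*Claim 2.* Let $U$ be the union of all relatively open $O\subset\mathcal W$ for which $\mathcal F_g(O)$ is $\sigma$-shallow. Countably many of them cover $U$, so $\mathcal F_g(U)$ is $\sigma$-shallow. If $\mathcal W\setminus U$ were nonempty, Claim 1 would give an open $O\not\subset U$ with $\mathcal F_g(O\setminus U)$ shallow. Then $\mathcal F_g(O)$ would be $\sigma$-shallow, and so $O\subset U$, a contradiction.

*Claim 3.* Suppose it fails for $\varepsilon$. Given a nonempty relatively open $O\subset K$ and $T\ge0$, shrink $O$ until its signals differ by at most $2\varepsilon$ on $[0,T]$. Two of them still differ by more than $2\varepsilon$ at some $t>T$. For a suitable $\mu$, both sets $O^\pm$ are therefore nonempty. Induction on $N$ now gives $d_\varepsilon(O,T)\ge N$ for all $O,T,N$, which contradicts Claim 1. ∎

### 2.2 Discussion: finite-dimensional couplings

Finite-dimensional controllers face a much stronger restriction. The following assumption is used only where it is named.

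**Assumption 1.** *There is $L$ such that $|\varphi_t(a)-\varphi_t(b)|\le L|a-b|$ for all $t\ge0$ and $a,b\in\mathcal W$.*

The standing assumption of [1] is $(w-w')^T(s(w)-s(w'))\le0$. It makes the flow nonexpansive, that is, it gives $L=1$. The *persistent* steady-state inputs of node $i$ are
$$\mathcal U_i=\{u_i^a:a\in\Omega\},\qquad \Omega=\bigcap_{t\ge0}\varphi_t(\mathcal W).$$
We call an admissible controller *locally Lipschitz* if $F_k$ is Lipschitz in $\xi_k$ on bounded sets of $(\xi_k,v_k)$, uniformly in $t$.

**Proposition 2.** *Let Assumption 1 hold.*

1. *Suppose the robust problem is solved, and the controllers on the edges at node $i$ are locally Lipschitz with total dimension $\nu<\infty$. Then the affine hull of $\mathcal U_i$ has dimension at most $\nu$. Moreover, $\mathcal U_i$ consists of trigonometric polynomials with frequencies in one finite set.*
2. *Conversely, if $\mathcal W=\Omega$ and every $\mathcal U_i$ spans a finite-dimensional space, then finite-dimensional locally Lipschitz controllers solve the robust problem. For a graph with one edge they can be chosen to attain the bound above.*

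The proof, which uses the Borsuk–Ulam theorem, is given in the appendix.

## 3 Output agreement under general exosystems

We now show that the condition in Proposition 1(2) is sufficient. The next definition extends Assumption 3a of [1]. It does not require the controller to reproduce the signals exactly.

**Definition 4.** An admissible controller $(F,H)$ is a *passive internal model* for a family $\mathcal F$ if two conditions hold. First, $F$ maps bounded sets of $(t,\xi,v)$ into compact sets. Second, for each $g\in\mathcal F$ there is a function $W(t,\xi)$ that is bounded below, tends to infinity as $\|\xi\|\to\infty$ uniformly in $t$, and satisfies
$$W(t,\xi(t))-W(0,\xi(0))\le\int_0^t(\lambda-g)^Tv\,d\tau \tag{1}$$
along all solutions with continuous input.

**Proposition 3.** *Suppose that $\mathbf B\lambda^a=u^a$ for all $a\in\mathcal W$, and that each $(F_k,H_k)$ is a passive internal model for $\{\lambda_k^a:a\in\mathcal W\}$. Then the controllers with outputs $\lambda_k=H_k+v_k$ solve the robust problem.*

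*Proof.* We follow the energy argument of [1, 2]. The closed-loop vector field is continuous and maps bounded sets into compact sets, so local solutions exist by Schauder's theorem. Let $a=w(0)$, and let $y^a$ be the output along $x^a$. Since $\mathbf B^Ty^a=0$,
$$\frac{d}{dt}\sum_iV_i(t,x_i,x_i^a)\le(y-y^a)^T\mathbf B(\lambda-\lambda^a)=-v^T(H-\lambda^a)-|v|^2 .$$
By (1), the function $U=\sum_iV_i+\sum_kW_k$ satisfies $U(t)+\int_0^t|v|^2\le U(0)$. Hence $x$ and $\xi$ are bounded, maximal solutions are global, and $v$ is square integrable. The derivatives $\dot x$ and $\dot w$ are bounded and $h$ is uniform, so $v$ is uniformly continuous. Barbalat's lemma gives $v\to0$. ∎

The storage functions will be built from a martingale estimate. Let $\sigma_1,\sigma_2,\dots$ be independent fair signs. A sequence is *predictable* if its $i$th term is a function of $\sigma_1,\dots,\sigma_{i-1}$.

**Lemma 3.** *Let $\mathcal F$ be nonempty, shallow and bounded by one. For each $\varepsilon>0$ there is $C(\varepsilon)\ge1$ such that*
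$$\mathbb E\sup_{g\in\mathcal F}\Big|\sum_{i=1}^N\beta_i\sigma_ig(t_i)\Big|\le C(\varepsilon)+\varepsilon\,\mathbb E\sum_{i=1}^N\beta_i$$
*for every $N$, all predictable times $0\le t_1\le\dots\le t_N$, and all predictable $\beta_i\in\{0,1\}$.*

This lemma is proved in the appendix. Let $X=\ell^\infty(\mathcal F)$ and define $e_t\in X$ by $e_t(g)=g(t)$. The map $t\mapsto e_t$ has a modulus of continuity $\varrho$.

**Lemma 4.** *For $\mathcal F$ as in Lemma 3, there are uniformly continuous functions $\Psi,D:[0,\infty)\times X\to\mathbb R$ with*
$$\|\xi\|\le\Psi(t,\xi)\le\|\xi\|+1,\qquad |D(t,\xi)|\le1,$$
*such that every solution of $\dot\xi=e_tv$ with continuous $v$ satisfies*
$$\tfrac12\Psi(t,\xi(t))^2-\tfrac12\Psi(0,\xi(0))^2\le\int_0^t(\Psi D)(\tau,\xi(\tau))\,v(\tau)\,d\tau. \tag{2}$$

*Proof.* Put $r_j=2^{-j}/C(4^{-j})$ for $j\ge1$. A *plan from time $t$* is a predictable sequence $(t_i,j_i)_{i\le N}$ with $t\le t_1\le\dots\le t_N$ and $j_i\in\{0,1,2,\dots\}$. Steps with $j_i=0$ are idle. For $j\ge1$ let
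$$M_j=r_j\sum_{i:\,j_i=j}\sigma_ie_{t_i},\qquad \Gamma_j=2^{-j}r_j\,\mathbb E\,\#\{i:j_i=j\},\qquad \Gamma=\sum_j\Gamma_j .$$
Define
$$\Psi(t,\xi)=\sup\Big\{\mathbb E\Big\|\xi+\sum_jM_j\Big\|-\Gamma\Big\},$$
where the supremum is over all plans from time $t$. This function is convex and 1-Lipschitz in $\xi$, and nonincreasing in $t$.

*Bounds.* The empty plan gives $\Psi\ge\|\xi\|$. Lemma 3 with $\varepsilon=4^{-j}$ gives
$$\mathbb E\|M_j\|\le2^{-j}(1+\Gamma_j). \tag{3}$$
The value of a plan is therefore at most $\|\xi\|+1-\Gamma/2$. So $\Psi\le\|\xi\|+1$, and only plans with $\Gamma\le2$ matter.

*Continuity in time.* In such a plan, replace each $t_i$ by $\max(t_i,t+h)$. This gives a plan from $t+h$ with the same $\Gamma_j$ and new sums $M_j'$. Each $e_{t_i}$ changes by at most $\varrho(h)$, and (3) applies to both plans. Thus
$$0\le\Psi(t,\xi)-\Psi(t+h,\xi)\le\sum_{j\ge1}\min\{2^{j+1}\varrho(h),\,6\cdot2^{-j}\},$$
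because the $j$th term bounds $\mathbb E\|M_j-M'_j\|$. The sum tends to zero with $h$, so $\Psi$ is uniformly continuous.

*Differentiability along $e_t$.* Put $\psi(r)=\Psi(t,\xi+re_t)$. A plan may begin with the step $(t,j)$ and continue, depending on $\sigma_1$, with any plan from $t$. Idle steps make the two continuations equally long. Therefore
$$\tfrac12\psi(r_j)+\tfrac12\psi(-r_j)\le\psi(0)+2^{-j}r_j .$$
By convexity, both one-sided derivatives of $\psi$ at zero lie between $(\psi(0)-\psi(-r_j))/r_j$ and $(\psi(r_j)-\psi(0))/r_j$. These quotients differ by at most $2^{1-j}$. Hence $D(t,\xi):=\psi'(0)$ exists. It is the uniform limit of the quotients, each of which is uniformly continuous in $(t,\xi)$. So $D$ is uniformly continuous, and $|D|\le1$.

*Dissipation.* Along a solution, as $h\downarrow0$,
$$\Psi(t+h,\xi(t+h))\le\Psi\big(t,\xi(t)+hv(t)e_t\big)+o(h)=\Psi(t,\xi(t))+hD(t,\xi(t))v(t)+o(h).$$
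Since $\Psi\ge0$, the upper right Dini derivative of the continuous function $\frac12\Psi(t,\xi(t))^2$ is at most the continuous function $\Psi Dv$. This gives (2). ∎

**Proposition 4.** *Every nonempty $\sigma$-shallow family has a passive internal model.*

*Proof.* Write the family as $\bigcup_{l\ge1}R_l\mathcal F_l$, where $R_l>0$ and each $\mathcal F_l$ is nonempty, shallow and bounded by one. Let $X_l,e^l_t,\Psi_l,D_l$ be given by Lemma 4. The state space consists of the sequences $\xi=(\xi_l)$ with $\xi_l\in X_l$ and
$$\|\xi\|^2=\sum_l4^{-l}\|\xi_l\|^2<\infty .$$
The controller is
$$\dot\xi_l=e^l_tv,\qquad \lambda=\sum_l4^{-l}\,\Psi_l(t,\xi_l)\,D_l(t,\xi_l).$$
The map $t\mapsto(e_t^l)_l$ is bounded and uniformly continuous in this norm. So the vector field is uniform, independent of $\xi$, and maps bounded sets into compact sets.

On the ball $\|\xi\|\le R$, the $l$th term of the output is uniformly continuous and bounded by $4^{-l}(2^lR+1)$. The series converges uniformly there, so the output map is uniform.

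For $g\in R_j\mathcal F_j$, take
$$W(t,\xi)=\tfrac12\sum_l4^{-l}\Psi_l(t,\xi_l)^2-R_j\,\xi_j(g/R_j)\ \ge\ \tfrac12\|\xi\|^2-2^jR_j\|\xi\| .$$
The subtracted term has time derivative $gv$. Summing (2) with the weights $4^{-l}$ yields (1). ∎

We can now give the main result.

**Theorem 1.** *Let the exosystem be locally Lipschitz on a compact forward invariant set $\mathcal W$, and let $c$ be continuous with $\sum_ic_i=0$. The following are equivalent.*

- *(a) Some admissible controllers solve the robust problem for $c$.*
- *(b) For every scalar entry $g$ of $c$, the family $\mathcal F_g(\mathcal W)$ is $\sigma$-shallow.*
- *(c) There are flows $\lambda^a$ with $\mathbf B\lambda^a=u^a$ and, on every edge $k$, a passive internal model for $\{\lambda_k^a:a\in\mathcal W\}$.*

*Proof.* Proposition 1 shows that (a) implies (b), and Proposition 3 shows that (c) implies (a).

Assume (b) and put $\lambda^a=\mathbf B^\dagger u^a$. The graph is connected and $\sum_ic_i=0$, so $\mathbf B\lambda^a=u^a$. We have $\lambda_k^a=\sum_gb_{kg}\,g^a$ with constant vectors $b_{kg}\in\mathbb R^p$, where $g$ runs through the entries of $c$. On edge $k$, feed $b_{kg}^Tv_k$ to the model that Proposition 4 provides for $\mathcal F_g(\mathcal W)$. Multiply its output by $b_{kg}$ and sum over $g$. The sum of the storage functions satisfies (1), which proves (c). ∎

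**Corollary 1.** *Under Assumption 1, the robust problem is solvable for every continuous $c$ with $\sum_ic_i=0$. Moreover, there is one edge controller, depending only on the exosystem and on $p$, that solves it for all connected graphs and all Hölder continuous such $c$.*

*Proof.* The map $(g,a)\mapsto g^a$ is continuous from $C(\mathcal W)\times\mathcal W$ to the bounded signals. Hence $\mathcal F_g(\mathcal W)$ is compact, and it is shallow by Lemma 1.

The functions $g$ with $|g|\le l$ and $|g(a)-g(b)|\le l|a-b|^{1/l}$ form a compact subset of $C(\mathcal W)$. Every Hölder function belongs to one of these sets, $l=1,2,\dots$. So the family of all $g^a$ with $g$ Hölder is $\sigma$-shallow. Use its passive internal model in every channel of every edge, and apply Proposition 3 with $\lambda^a=\mathbf B^\dagger u^a$. ∎

In the second statement the solution of the regulator equations need not be known.

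An exosystem is *minimal* if every forward orbit is dense in $\mathcal W$. A signal $g$ is *almost periodic* if, for each $\varepsilon>0$, the set of $\tau\ge0$ with $\|g(\cdot+\tau)-g\|_\infty\le\varepsilon$ has bounded gaps.

**Corollary 2.** *Let the exosystem be minimal and let $a\in\mathcal W$. The robust problem is solvable if and only if every entry of $u^a$ is almost periodic.*

*Proof.* If $g^a$ is almost periodic, its translates are totally bounded. Every $g^b$ is a pointwise limit of these translates, so it belongs to their uniform closure. Lemma 1 and Theorem 1 apply.

Conversely, take $O$ from Proposition 1(3) with $K=\mathcal W$. Choose $T$ with $\varphi_T(a)\in O$. For $b$ near $a$ we have $\varphi_T(b)\in O$ and $|g^a-g^b|\le2\varepsilon$ on $[0,T]$. Hence $\|g^a-g^b\|_\infty\le2\varepsilon$. By minimality and compactness, the times $\tau$ at which $b=\varphi_\tau(a)$ is this near to $a$ have bounded gaps. ∎

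## 4 Explicit couplings for a class of exosystems

The function $\Psi$ is defined by a supremum, so Theorem 1 is an existence result. Under Assumption 1 and Hölder continuity, the controllers can be written down.

Fix an edge $k$ and put $\gamma=(\mathbf B^\dagger c)_k$. Let $Q$ run through the half-open dyadic cubes of side $2^{-j}$, $j\ge0$, that meet $\mathcal W$. Choose $a_Q\in Q\cap\mathcal W$, and let $\hat Q$ be the parent of $Q$. For an exponent $\alpha\in(0,1]$ define
$$\phi_Q(t)=\begin{cases}\gamma(\varphi_t(a_Q)),&j=0,\\ 2^{j\alpha/2}\big[\gamma(\varphi_t(a_Q))-\gamma(\varphi_t(a_{\hat Q}))\big],&j\ge1.\end{cases}$$
These signals are produced by unforced copies of the exosystem.

**Theorem 2.** *Let Assumption 1 hold, let $c$ be Hölder continuous with exponent $\alpha$, and let $r>2q/\alpha$ be an even integer. Then the edge controllers*
$$\dot\xi_Q=\phi_Q(t)^Tv_k,\qquad \lambda_k=\sum_Q\phi_Q(t)\,\xi_Q^{\,r-1}+v_k,\qquad \xi\in\ell^r,$$
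*solve the robust problem. Their vector fields and output maps are Lipschitz on bounded sets of $(\xi,v_k)$, uniformly in $t$.*

*Proof.* There are $O(2^{jq})$ cubes of side $2^{-j}$, and Assumption 1 gives $\|\phi_Q\|_\infty=O(2^{-j\alpha/2})$ for each of them. Hence $\sum_Q\|\phi_Q\|_\infty^r<\infty$, and $t\mapsto(\phi_Q(t))_Q$ is bounded and uniformly continuous in $\ell^r$. The map $\xi\mapsto(\xi_Q^{r-1})_Q$ is Lipschitz on bounded sets from $\ell^r$ to $\ell^{r/(r-1)}$. Hölder's inequality now gives admissibility and the Lipschitz property. The compactness condition holds because the vector field does not depend on $\xi$.

Let $Q_0\supset Q_1\supset\cdots$ be the cubes containing $a$. Since $a_{Q_j}\to a$, telescoping gives
$$\lambda_k^a(t):=\gamma(\varphi_t(a))=\sum_{j\ge0}2^{-j\alpha/2}\phi_{Q_j}(t).$$
Take
$$W(\xi)=\frac1r\sum_Q\xi_Q^r-\sum_{j\ge0}2^{-j\alpha/2}\xi_{Q_j}.$$
The second term is a bounded linear functional. So $W$ is bounded below and tends to infinity with $\|\xi\|$. Also $\dot W=(\lambda_k-v_k-\lambda_k^a)^Tv_k$. Proposition 3 completes the proof. ∎

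## 5 Relation to known results

### 5.1 Internal models

Consider controllers that satisfy the hypotheses of [1, Theorem 1], with locally Lipschitz data and a continuous embedding $\tau$. They are passive internal models, with storage $W_k(\eta_k,\tau(w(t)))$. That theorem thus corresponds to the implication from (c) to (a) in finite dimension. By Proposition 2, it can apply only when the persistent steady-state inputs are trigonometric polynomials. Corollary 1 needs only that the steady-state map is continuous.

Infinite-dimensional internal models are known for passive linear plants [8] and, locally, for periodic minimum-phase nonlinear plants [7]. The almost periodic design of [9] removes selected harmonics of the error. Our positive results are global, exact and distributed, and they assume no relative degree or attractive zero dynamics.

The impossibility results of [10] and [11] rest on perturbations that change the steady-state input, and [11] concerns linear regulators. Proposition 2 keeps $c$ fixed and allows nonlinear time-varying controllers. Proposition 1 applies in any dimension.

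Discontinuous couplings [12] and funnel couplings [13] need no internal model. For exact agreement they use relays or gains that grow without bound, so they are not admissible.

### 5.2 Origin of the tools

Inequality (1) is a regret bound; the link between passivity and regret appears in [20]. Definition 3 and Lemma 3 adapt [15, 16, 17] to ordered times. Countable unions of classes of finite Littlestone dimension characterize non-uniform online learning [21]. Defining a smooth potential as a supremum over martingales goes back to Pisier [18] and to Burkholder's method; see [19] for its use in learning. Lemma 2 is in the spirit of converse passivity theorems [14], and Corollary 2 uses the argument of the Auslander–Yorke dichotomy [22]. Theorem 2 combines chaining [23] with mirror-descent and nonparametric adaptation laws [24, 25].

## 6 Case studies

### 6.1 Heterogeneous storage networks

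Let Assumption 1 hold and consider the nodes $\dot x_i=f_i(x_i,w)+u_i$, $y_i=x_i$. Suppose the $f_i$ are locally Lipschitz and
$$(x-x')^T(f_i(x,w)-f_i(x',w))\le-\mu_i|x-x'|^2,\qquad \mu_i\ge0,\quad \sum_i\mu_i>0 .$$
The averaged system $\dot x_*=\bar f(x_*,w)$, with $\bar f=\frac1n\sum_if_i$, is a strict contraction and leaves a large ball invariant. The pair $(w,x_*)$ is therefore an exosystem that satisfies Assumption 1. The regulator equations are solved by $x_i=x_*$ and the Lipschitz map $c_i=\bar f(x_*,w)-f_i(x_*,w)$. Theorem 2 gives global agreement. The corresponding design in [1, Section 4] requires identical nodes and disturbances that enter linearly.

For instance, take two scalar nodes with $f_1=-x_1+e^{w_1}$ and $f_2=-x_2$, and a harmonic oscillator of frequency one on the unit disc. Agreement forces $u_2=-u_1=\frac12e^{w_1}$. Since $e^{\cos t}$ is not a trigonometric polynomial, no locally Lipschitz controller meets the hypotheses of [1, Theorem 1] for this network.

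### 6.2 Self-excited disturbances

Let the exosystem be a Van der Pol oscillator on a compact forward invariant neighbourhood of the origin. Assumption 1 fails, because the origin is unstable. Every other solution approaches an exponentially stable limit cycle and is Lyapunov stable. So $a\mapsto g^a$ is continuous for $\|\cdot\|_\infty$ on $\mathcal W\setminus\{0\}$, and $\mathcal F_g(\mathcal W)$ is a countable union of compact families. The robust problem is solvable for every continuous $c$.

### 6.3 Uncertain frequencies

Uncertain exosystems are listed as a direction for further work in [1]. Let
$$\dot w_1=-\omega w_2,\qquad \dot w_2=\omega w_1,\qquad \dot\omega=0,$$
with $w_1^2+w_2^2\le1$ and $\omega$ in a nonempty compact set $\Sigma\subset(0,\infty)$. Let $c=w_1c^0$, where $c^0\ne0$ and $\sum_ic_i^0=0$.

**Proposition 5.** *This robust problem is solvable if and only if $\Sigma$ is countable.*

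*Proof.* Each frequency contributes a compact family, so Theorem 1 applies when $\Sigma$ is countable. An uncountable $\Sigma$ contains a nonempty perfect set $\Sigma'$. For distinct positive $\omega,\omega'$, the mean square of $\cos\omega t-\cos\omega't$ is one, so its supremum norm is at least one. Thus Proposition 1(3) fails for $K=\{(1,0)\}\times\Sigma'$. ∎

An admissible controller that adapts to an interval of frequencies must therefore rely on more than incremental passivity of possibly time-varying nodes.

## 7 Conclusions

Within the admissible class, robust output agreement is possible exactly when passive internal models exist, and they exist exactly when the steady-state signals are $\sigma$-shallow. For nonexpansive exosystems this is always the case. Finite-dimensional locally Lipschitz couplings, in contrast, are then limited to finitely many persistent harmonics. Convergence rates, the effect of truncating the controllers of Section 4, and directed graphs remain to be studied.

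## Appendix

### Proof of Proposition 2

*Recurrence.* Let $\mathbf a$ be a finite tuple of points of $\Omega$. For each integer $N\geq1$ choose a tuple $\mathbf b_N$ of points of $\mathcal W$ with $\varphi_N(\mathbf b_N)=\mathbf a$. For $N'>N$,
$$|\varphi_{N'-N}(\mathbf a)-\mathbf a|=|\varphi_{N'}(\mathbf b_N)-\varphi_{N'}(\mathbf b_{N'})|\le L|\mathbf b_N-\mathbf b_{N'}| .$$
By compactness, $\varphi_t(\mathbf a)\to\mathbf a$ along a sequence of times tending to infinity.

*Test signals.* Suppose that $u^0,\dots,u^{\nu+1}\in\mathcal U_i$ are affinely independent. They are then affinely independent on some interval $[0,T]$. Choose continuous functions $\beta_1,\dots,\beta_{\nu+1}$, supported in $(0,T)$, such that the matrix
$$G_{kl}(t)=\int_0^T\beta_k(\tau)^T(u^l-u^0)(t+\tau)\,d\tau,\qquad 1\le k,l\le\nu+1,$$
satisfies $G(0)=I$. Call $t$ *good* if $\|G(t)-I\|\le\frac12$. By recurrence, there are arbitrarily large good times.

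For $\theta$ in the unit sphere $S^\nu\subset\mathbb R^{\nu+1}$, put $\beta_\theta=\sum_k\theta_k\beta_k$, and let $M=\max_\theta\int_0^T|\beta_\theta|$. For a good $t$ and any continuous $\bar u$, define
$$I_l=\int_0^T\beta_\theta(\tau)^T(\bar u-u^l)(t+\tau)\,d\tau,\qquad 0\le l\le\nu+1 .$$
The vector $(I_0-I_l)_{l\ge1}=G(t)^T\theta$ has norm at least $\frac12$. Hence
$$\sum_{l=0}^{\nu+1}|I_l|\ge\frac1{2\sqrt{\nu+1}} . \tag{4}$$

*The probe.* Let $\zeta\in\mathbb R^\nu$ be the joint state of the controllers at node $i$. The other controllers receive zero input and do not affect $u_i$. Their solutions are bounded, by Lemma 2 applied to the zero probe.

For stage $j$ choose $\delta_j=1/N_j$, with an integer $N_j\ge j$ so large that the following holds. Suppose the zero-input solution from a time $t$ stays in $|\zeta|\le j$ on $[t,t+T]$, and let $\bar u$ be its output $u_i$. Then for every $\theta$, the solution from the same state with $y=\delta_j\beta_\theta(\cdot-t)$ exists on this window and satisfies
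$$|u_i-\bar u|\le2^{-j},\qquad \int_t^{t+T}|y|\,|u_i-u^l|\,d\tau\le1\quad\text{for all }l .$$
Gronwall's inequality and uniformity provide such an $N_j$, independent of $t$. They also show that $\zeta(t+T)$ is continuous in $\theta$.

Stage $j$ has at most $N_j$ windows. For each of them, wait with $y=0$ until a good time $t$. If the zero-input solution does not stay in $|\zeta|\le j$ on $[t,t+T]$, apply $y=0$ there and end the stage. Otherwise, the Borsuk–Ulam theorem gives $\theta\in S^\nu$ such that the two inputs $\pm\delta_j\beta_\theta(\cdot-t)$ lead to the *same* state $\zeta(t+T)$. We call such a window active and leave the sign undecided.

The signs do not influence later windows. So all windows, and their numbers $I_l$, are fixed before any sign is chosen.

Now pick an index $l$, write $u^l=u_i^a$, and in each active window choose the sign of $I_l$. A window of stage $j$ then changes $E_a$ by at least $\delta_j(|I_l|-2^{-j}M)$. Within a window, $E_a$ varies by at most one. Thus $E_a\ge-M-1$, whichever $l$ is picked.

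If infinitely many stages end early, $\zeta$ is unbounded. Otherwise, (4) and $N_j\delta_j=1$ show that, for some $l$, the sum of $\delta_j|I_l|$ over all active windows diverges. For this $l$, $E_a$ is unbounded. In both cases Lemma 2 gives a contradiction. This proves the bound on the dimension.

*Finitely many harmonics.* The span of $\mathcal U_i$ is now finite-dimensional. It is invariant under left shifts, which act on it as a matrix semigroup $e^{St}$. Recurrence, applied to a basis chosen from $\mathcal U_i$, gives $e^{St}\to I$ along a sequence tending to infinity. So $S$ is diagonalizable with purely imaginary eigenvalues. Each signal $g(t)=(e^{St}g)(0)$ in the span is a trigonometric polynomial with these frequencies.

*The converse.* Put $\lambda^a=\mathbf B^\dagger u^a$ and fix $a_0\in\mathcal W$. Let the columns of $\Theta_k(t)$ be a basis of the span of the differences $\lambda_k^a-\lambda_k^{a_0}$, so that $\lambda_k^a=\lambda_k^{a_0}+\Theta_k\theta_k^a$. Then
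$$\dot\xi_k=\Theta_k(t)^Tv_k,\qquad H_k=\lambda_k^{a_0}(t)+\Theta_k(t)\xi_k$$
is a passive internal model with storage $\frac12|\xi_k-\theta_k^a|^2$, and Proposition 3 applies. For a single edge, its order is the dimension of the affine hull of $\mathcal U_1$. ∎

### Proof of Lemma 3

Put $\delta=\varepsilon/6$ and $d=d_\delta(\mathcal F,0)$. Let $P\subset[-1,1]$ be a finite $\delta$-net of $[-1,1]$.

*A predictor.* The predictor stores a pair $(\mathcal A,T)$, initially $(\mathcal F,0)$, and receives nondecreasing times. Given $t$, it forms the families
$$\mathcal A_\pi=\{g\in\mathcal A:|g(t)-\pi|\le\delta\},\qquad \pi\in P,$$
and proposes the least $\hat\pi$ that maximizes $d_\delta(\mathcal A_\pi,t)$. It outputs $\hat\pi$ unless it receives a *correction* $\pi\in P$. In that case it outputs $\pi$ and stores $(\mathcal A_\pi,t)$.

Fix $g\in\mathcal F$. Issue a correction exactly when $|g(t)-\hat\pi|>5\delta$, using a value $\pi$ within $\delta$ of $g(t)$. Then $g$ always remains in $\mathcal A$, and all outputs are within $5\delta$ of $g$.

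At a correction we have $|\pi-\hat\pi|>4\delta$. So $\mathcal A_\pi$ and $\mathcal A_{\hat\pi}$ lie on opposite sides of the split $(t,(\pi+\hat\pi)/2)$ at scale $\delta$. Since $d_\delta(\mathcal A_{\hat\pi},t)\ge d_\delta(\mathcal A_\pi,t)\ge0$, it follows that
$$d_\delta(\mathcal A,T)\ge d_\delta(\mathcal A_\pi,t)+1 .$$
There are therefore at most $d$ corrections.

For runs of at most $J$ times, there are at most $K=(1+J|P|)^d$ lists of at most $d$ corrections, each given by a position and a value. Every list determines outputs $\pi_i\in[-1,1]$ that depend only on the times received so far. Every $g$ is tracked within $5\delta$ by one of the lists. Choose $J$ so large that $\sqrt{2J\log(2K)}\le\delta J$.

*Blocks.* Divide the indices with $\beta_i=1$ into consecutive blocks of $J$, the last possibly shorter. Restart the predictor in each block. Membership in a given block is predictable, and so are the outputs of each list.

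Condition on the signs preceding the first index of a nonempty block. For each list, let $S=\sum\sigma_i\pi_i$, summed over the block. The partial products of $\exp(\vartheta\sigma_i\pi_i-\vartheta^2\pi_i^2/2)$ form a supermartingale, and $\sum\pi_i^2\le J$. Hence $\mathbb Ee^{\vartheta S}\le e^{\vartheta^2J/2}$ for all real $\vartheta$. Jensen's inequality gives
$$\mathbb E\max_{\text{lists}}|S|\le\inf_{\vartheta>0}\Big(\frac{\log(2K)}{\vartheta}+\frac{\vartheta J}2\Big)=\sqrt{2J\log(2K)}\le\delta J .$$
There are at most $1+J^{-1}\sum_i\beta_i$ nonempty blocks. Summing over them and adding the tracking errors, we obtain
$$\mathbb E\sup_{g\in\mathcal F}\Big|\sum_i\beta_i\sigma_ig(t_i)\Big|\le\delta J+6\delta\,\mathbb E\sum_i\beta_i .$$
The lemma follows with $C(\varepsilon)=\max(1,\delta J)$. ∎

## References

1. M. Bürger, C. De Persis. Dynamic coupling design for nonlinear output agreement and time-varying flow control. arXiv:1311.7562 (numbering as in this version); *Automatica* 51, 2015.
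2. A. Pavlov, L. Marconi. Incremental passivity and output regulation. *Systems & Control Letters* 57, 2008.
3. H. Bai, S. Y. Shafi. Output synchronization of nonlinear systems under input disturbances. arXiv:1312.6421.
4. H. Kim, C. De Persis. Adaptation and disturbance rejection for output synchronization of incrementally output-feedback passive systems. *Int. J. Robust Nonlinear Control* 27, 2017.
5. Y. Liu, M. Guo. Data-driven nonlinear output regulation via data-enforced incremental passivity. arXiv:2506.06079.
6. A. Isidori, L. Marconi, G. Casadei. Robust output synchronization of a network of heterogeneous nonlinear agents via nonlinear regulation theory. arXiv:1303.2804.
7. D. Astolfi, L. Praly, L. Marconi. Nonlinear robust periodic output regulation of minimum phase systems. arXiv:2109.06504.
8. L. Paunonen. Stability and robust regulation of passive linear systems. arXiv:1706.03224.
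9. Y. Li, W. Liu, G. Wang, L. Xie. Data-driven frequency-selective output regulation of nonlinear systems under almost periodic exosignals. arXiv:2606.12955.
10. M. Bin, D. Astolfi, L. Marconi. About robustness of control systems embedding an internal model. arXiv:2010.08794.
11. J. Zha, Z. Zhang. Robust output regulation of uncertain linear time-varying systems. arXiv:2601.17464.
12. M. Coraggio, P. DeLellis, M. di Bernardo. Distributed discontinuous coupling for convergence in heterogeneous networks. *IEEE Control Systems Letters* 5, 2021.
13. J. G. Lee, T. Berger, S. Trenn, H. Shim. Edge-wise funnel output synchronization of heterogeneous agents with relative degree one. *Automatica*, 2023.
14. S. Z. Khong, A. van der Schaft. Converse passivity theorems. arXiv:1701.00249.
15. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.
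16. S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
17. A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* 161, 2015.
18. G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.* 20, 1975.
19. D. J. Foster, A. Rakhlin, K. Sridharan. Online learning: sufficient statistics and the Burkholder method. *COLT*, 2018.
20. Y. K. Cheung, G. Piliouras. Online optimization in games via control theory: connecting regret, passivity and Poincaré recurrence. *ICML*, 2021.
21. Z. Lu. When is inductive inference possible? *NeurIPS*, 2024.
22. J. Auslander, J. A. Yorke. Interval maps, factors of maps, and chaos. *Tôhoku Math. J.* 32, 1980.
23. N. Cesa-Bianchi, G. Lugosi. On prediction of individual sequences. *Ann. Statist.* 27, 1999.
24. N. M. Boffi, J.-J. E. Slotine. Implicit regularization and momentum algorithms in nonlinearly parameterized adaptive control and prediction. arXiv:1912.13154.
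25. N. M. Boffi, S. Tu, J.-J. E. Slotine. Nonparametric adaptive control and prediction: theory and randomized algorithms. arXiv:2106.03589.
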